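\documentclass{article}
\usepackage{amsmath,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\def\Sc{\mathcal S}\def\Ec{\mathcal E}\def\dE{\vec{\mathcal E}}
\def\Xc{\mathcal X}\def\Nc{\mathcal N}\def\Rc{\mathcal R}\def\Hc{\mathcal H}
\def\E{\mathbb E}\def\R{\mathbb R}\def\sH{\mathsf H}
\def\Gap{\mathrm{Gap}}\def\kl{\mathrm{kl}}\def\tr{\mathrm{tr}}\def\Ent{\mathrm{Ent}}
\def\la{\langle}\def\ra{\rangle}
\def\QED{\hfill\mbox{\bf Q.E.D.}\medskip}

\begin{document}

\title{Mean-Field Multi-Agent Reinforcement Learning on a Network of States: A Power Law for the Price of Locality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
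Scalable multi-agent reinforcement learning (MARL) relies on the premise that information from more than $k$ hops away can be discarded at a cost exponentially small in $k$. On a {\it network of states}, where agents such as vehicles travel between the nodes of a graph, the support for this premise comes from discounting. It disappears as the discount factor tends to one.

This paper shows that the premise fails for long-run average rewards, and identifies the law that replaces it. The setting is dynamic pricing of a fleet with exponential demand, station capacities and convex congestion costs. In the mean-field limit on a $d$-dimensional grid, the best $k$-hop feedback policy loses $\Theta(k^{-(d+1)})$ per state against the centralized optimum. On every regular graph it loses $O(k^{-2})$.

The lower bound also holds without a mean-field limit. For $d\ge2$, a half-full fleet, symmetric congestion and a fixed, sufficiently large capacity, the loss is at least $ck^{-(d+1)}$ for every $k$, uniformly over large grids. The bound covers nonlinear and time-varying policies with shared randomness. It also implies that the optimal value function has no exponentially accurate decomposition into local terms.
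\end{abstract}

{\bf Keywords:} Multi-Agent Reinforcement Learning, Mean-field Control, Average Reward, Decentralized Policies

\section{Introduction}
Localized methods for multi-agent reinforcement learning (MARL) replace global policies and critics by functions of a $k$-hop neighborhood. Before any learning takes place, one needs to know how much reward this restriction gives up.

For a {\it network of agents}, where each agent stays at its node, there is a well-developed theory. Local Q-functions decay exponentially under discounting \cite{QWL}, and also for average rewards under a contraction condition \cite{QLWL}. Recent work refines this condition \cite{CRMC} and derives finite-sample guarantees from it \cite{ZMSW}. Local policies are near-optimal under strong entropy regularization \cite{ZQX}. Their loss is exponentially small in uniformly stabilizable and detectable linear-quadratic systems \cite{SLQ}.

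Gu, Guo, Wei and Xu \cite{GGWX} developed localized training and decentralized execution for a {\it network of states}, where the agents themselves move, as in ride-sharing. They prove that team Q-functions decay at rate $\sqrt\gamma$, with $\gamma$ the discount factor. They suggest that exponential decay extends to ergodic rewards under a condition like that of \cite{QLWL}, and they ask when a centralized solution can be decomposed into local pieces with controlled error.

The two types of network differ in one essential respect: moving agents are {\it conserved}. A surplus of vehicles cannot fade away, and has to be carried to a place with a deficit. This paper quantifies the effect of this conservation law on local policies.

\paragraph{Our work.} We study a fleet of $N$ agents on a graph whose nodes hold at most $m$ agents each. The {\it price of locality} $\Gap_k$ is the long-run reward per state lost by the best $k$-hop policy. There are two main results.

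The first concerns the mean-field limit $m,N\to\infty$ (Theorem \ref{thm:mf}). On the $d$-dimensional grid, $\Gap_k$ has exact order $k^{-(d+1)}$ at every density and for every congestion cost in our class, including zero cost. On a general regular graph we give an explicit policy whose loss is controlled by the Laplacian spectrum.

The second keeps $m$ fixed (Theorem \ref{thm:fixed}). At half density and for $d\ge2$, the bound $\Gap_k\ge ck^{-(d+1)}$ holds for all $k$. A Gaussian approximation cannot give this result, since its error at fixed $m$ eventually exceeds the quantity to be bounded.

The analysis has three components. An exact identity expresses the regret through the energy of a quantum spin system. An integration by parts treats all nonlinear local policies in the mean-field limit. At fixed $m$, an analytic continuation in time shows that a local policy with very small regret would let one displace many agents at almost no cost, which reflection positivity forbids.

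\paragraph{Our contribution.} The results relate to three lines of research.

In networked MARL, they give, to our knowledge, the first matching upper and lower bounds on the price of locality for moving agents with average reward. The lower bounds concern the policy class, so no learning algorithm avoids them. They also give a quantitative answer, for this model, to the decomposition question of \cite{GGWX} (Corollary \ref{cor}).

In vehicle sharing, static prices have been compared with fully dynamic ones \cite{BFL,ES}. We treat the information radii in between. That long waves obstruct local control is known for linear systems with linear feedback \cite{JB,BJMP}. Here both the system and the feedback are nonlinear.

In mathematical physics, our lower bound says that positive trial states with finite-range amplitude ratios miss the ground state energy of a lattice superfluid by a power of the range. The need for long-range factors was predicted by Reatto and Chester \cite{RC}. The closest rigorous result we know is that critical, exactly frustration-free systems have dynamic exponent at least two \cite{MSW}. Our setting requires tolerating an error proportional to the volume. We borrow the logarithmic transformation \cite{Tod}, reflection positivity and infrared bounds \cite{DLS,KLS}, the Lieb--Robinson bound \cite{LR,NS}, the semidefinite program for local energy extraction \cite{ASR}, and the analyticity idea of Reeh and Schlieder \cite{RS}.

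\paragraph{Notation.} $(\Sc,\Ec)$ is a connected $r$-regular graph with $n$ nodes, and $\Nc_x^k$ is the ball of radius $k$ about $x$. Each edge in $\Ec$ has a fixed orientation, and $\dE$ contains both orientations. For $e=(x,y)$, put $\bar e=(y,x)$ and $\nabla_ef=f_y-f_x$. The Laplacian is defined by $\la f,\Delta f\ra=\sum_{e\in\Ec}(\nabla_ef)^2$ and has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2r$. The grid is $\mathbb T_L^d=(\mathbb Z/L\mathbb Z)^d$, with first unit vector $\mathbf e_1$. Positive constants $c,C$ may change from line to line.

\section{Mean-field MARL with Long-run Average Reward}
\paragraph{Dynamics.} Let $\eta_x$ be the number of agents in state $x$, so that $\eta/N$ is the empirical distribution. The configuration space is
\[
\Xc=\Big\{\eta\in\{0,\dots,m\}^{\Sc}:\textstyle\sum_x\eta_x=N\Big\}.
\]
Time is continuous. The action at $x$ is an intensity $a_e>0$ for each $e=(x,y)\in\dE$. Each agent at $x$ then moves to $y$ at rate $a_e(1-\eta_y/m)$. Hence $\eta$ jumps to $\eta^e=\eta-\mathbf 1_x+\mathbf 1_y$ at rate $\alpha_e(\eta)a_e$, where
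\[
\alpha_e(\eta)=\eta_x(m-\eta_y)/m.
\]
Moves with $\alpha_e=0$ are omitted from all sums.

\paragraph{Reward.} A trip along $e$ pays $1-\log a_e$. This is pricing with exponential demand \cite{GvR}: a fare $f$ attracts requests at rate $\exp(1-f)$. The total reward rate is
\begin{align*}
\Rc(\eta,a)&=\sum_{e\in\dE}\alpha_e(\eta)\,a_e(1-\log a_e)-V(\eta),\\
V(\eta)&=m\sum_{x}W\Big(\frac{\eta_x}m\Big)+\frac\kappa m\sum_{(x,y)\in\Ec}(\eta_x+\eta_y-m)^2 .
\end{align*}
Here $W\in C^\infty[0,1]$ is convex and $\kappa\ge0$. They describe congestion at stations and on roads. Subtracting $m$ inside the square only shifts $V$ by a constant on $\Xc$. As in \cite{GGWX}, all interactions pass through the counts in a one-hop neighborhood.

\paragraph{Policies with partial information.} A policy is a family of measurable functions $a_e(t,\eta)$ with $\log a_e$ bounded on bounded time intervals. For $k\ge1$, it is {\it $k$-hop} if each $a_{(x,y)}$ depends on $\eta$ only through $\eta(\Nc_x^k)$. No symmetry or smoothness is required. For a given initial law, set
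\[
J(a)=\limsup_{T\to\infty}\frac1T\,\E\int_0^T\Rc\big(\eta(t),a(t,\eta(t))\big)\,dt .
\]

\begin{Definition}(Price of Locality)
$\displaystyle\Gap_k=\frac1n\Big(\sup_aJ(a)-\sup_{a\ k\text{-hop}}J(a)\Big)$.
\end{Definition}

\section{Analysis of the Regret}
This section reduces the control problem to a static one. Let $\beta_e(\eta)=\sqrt{\alpha_e(\eta)\alpha_{\bar e}(\eta^e)}$, and define operators on $\ell^2(\Xc)$ by
\[
(T_e\psi)(\eta)=\beta_e(\eta)\psi(\eta^e),\qquad H=V-\sum_{e\in\dE}T_e .
\]
Since $T_e^*=T_{\bar e}$, the operator $H$ is symmetric. By the Perron--Frobenius theorem, its lowest eigenvalue $E_0$ has a positive unit eigenvector $\psi_0$.

Given a positive probability $\nu$ on $\Xc$, write $\psi=\sqrt\nu$ and
\begin{equation}\label{w}
w_e(\eta)=\frac{\beta_e(\eta)\psi(\eta^e)}{\alpha_e(\eta)\psi(\eta)} .
\end{equation}
Let $\kl(a|w)=a\log(a/w)-a+w$, and recall that $\kl(a|w)\ge(\sqrt a-\sqrt w)^2$. For a time-independent rule $a$, define
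\[
\Phi(\nu,a)=\la\psi,(H-E_0)\psi\ra+\sum_{e\in\dE}\E_\nu\big[\alpha_e\,\kl(a_e|w_e)\big].
\]
Both terms are nonnegative. Finally, let $\pi(\eta)=\prod_x\binom m{\eta_x}$ and $\Ent(\nu)=\sum_\eta\nu\log(\nu/\pi)\in[-mn\log2,0]$.

\begin{Lemma}(Regret Identity)\label{lem:id}
The stationary policy \eqref{w} has $J(w)=-\la\psi,H\psi\ra$. For any policy, the law $\nu_t$ of $\eta(t)$ satisfies, for almost every $t>0$,
\begin{equation}\label{id}
\E_{\nu_t}\Rc=-E_0-\Phi(\nu_t,a(t,\cdot))-\frac12\frac d{dt}\Ent(\nu_t).
\end{equation}
Consequently $\sup_aJ(a)=-E_0$, and
\begin{equation}\label{static}
n\,\Gap_k\ge\inf\{\Phi(\nu,a):\nu>0,\ a\text{ is $k$-hop}\}.
\end{equation}
\end{Lemma}

The proof is in Appendix \ref{A}. The entropy term is bounded uniformly over policies. Lower bounds obtained from \eqref{static} therefore also hold for random mixtures of $k$-hop policies, that is, under shared randomness.

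The optimal policy $w^0$ is \eqref{w} with $\psi=\psi_0$. It equals $\exp(h^*(\eta^e)-h^*(\eta))$, where $h^*=\log(\psi_0/\sqrt\pi)$ is the optimal relative value function.

\section{Price of Locality in the Mean-field Limit}
Fix the graph and let $m\to\infty$ with $N/(mn)\to\rho\in(0,1)$.

\paragraph{Policy design.} Let $u=(\eta-N/n)/\sqrt m$ be the vector of fluctuations. For a function $\tilde p>0$, take the policy \eqref{w} with
\begin{equation}\label{trial}
\psi\propto\exp\big(-\tfrac12\la u,\tilde p(\Delta)u\ra\big).
\end{equation}
It is $k$-hop when $\tilde p$ is a polynomial of degree less than $k$. The asymptotically optimal choice turns out to be a function $p(\lambda)$ of order $\lambda^{-1/2}$. Its singularity at zero comes from the conservation of agents. We use a polynomial that follows $p$ down to $\lambda\approx k^{-2}$.

\begin{Theorem}(Mean-field Price of Locality)\label{thm:mf}
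\begin{enumerate}
\item[(i)] For each $M\ge1$ there is $C=C(M,r,\rho,W,\kappa)$ such that, for all $k\ge1$,
\[
\limsup_{m\to\infty}\Gap_k\le\frac C{kn}\sum_{i=2}^n(1+k^2\lambda_i)^{-M}.
\]
\item[(ii)] Let $d\ge1$. There are $c,C$ depending only on $d,\rho,W,\kappa$ such that, on $\mathbb T^d_L$ with $L\ge Ck$,
\[
c\,k^{-(d+1)}\le\liminf_{m\to\infty}\Gap_k\le\limsup_{m\to\infty}\Gap_k\le C\,k^{-(d+1)} .
\]
\end{enumerate}
\end{Theorem}

Every connected regular graph has $\lambda_i\ge c(i-1)^2/n^2$ with a universal $c$ \cite{LO}. Part (i) thus gives the bound $Ck^{-2}$ on all $r$-regular graphs, and by (ii) cycles attain this order. On expanders, (i) decays faster than any power of $k$.

The exponent $d+1$ has a simple reading. Optimal prices remove an imbalance of width $k$ in time of order $k$. A $k$-hop policy loses a constant amount of reward in each space-time box of side $k$.

The proof of Theorem \ref{thm:mf} is in Appendix \ref{B}.

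\section{Price of Locality at Fixed Capacity}
The reward per state scales with $m$, so the loss in Theorem \ref{thm:mf} is an effect of fluctuations. That theorem leaves open whether a given system recovers exponential decay once $k$ is large compared with $m$. The next result shows that it need not.

\begin{Assumption}(Balanced Fleet)\label{ass}
The graph is $\mathbb T^d_L$ with $d\ge2$ and $L$ even. Moreover $N=mn/2$, $\kappa>0$ and $W(z)=W(1-z)$.
\end{Assumption}

\begin{Theorem}(Power Law at Fixed Capacity)\label{thm:fixed}
Under Assumption \ref{ass}, there is $m_0=m_0(d,W,\kappa)$ with the following property. For each $m\ge m_0$ there are $c,C$, depending only on $m,d,W,\kappa$, such that for all $k\ge1$ and $L\ge Ck$,
\begin{equation}\label{main}
\Phi(\nu,a)\ge c\,n\,k^{-(d+1)}\qquad\text{for all $\nu>0$ and all $k$-hop $a$},
\end{equation}
and
\[
c\,k^{-(d+1)}\le\Gap_k\le C\,k^{-1}.
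\]
\end{Theorem}

The theorem has consequences for localized critics and for discounted problems.

\begin{Corollary}\label{cor}
In the setting of Theorem \ref{thm:fixed}, after adjusting $c$ and $C$:
\begin{enumerate}
\item[(i)] (Value Decomposition) Every function of the form $\hat h=\sum_x\hat h_x(\eta(\Nc_x^k))$ satisfies
\[
\max_{\eta,e}\big|(\hat h-h^*)(\eta^e)-(\hat h-h^*)(\eta)\big|\ge c\,k^{-(d+1)/2}.
\]
\item[(ii)] (Discounting) For the reward $\log(1/\gamma)\,\E\int_0^\infty\gamma^t\Rc\,dt$ and the initial law $\psi_0^2$, every $k$-hop policy loses at least $ck^{-(d+1)}-m\log(1/\gamma)$ per state.
\end{enumerate}
\end{Corollary}

By (ii), no exponential bound on the loss can hold uniformly in $\gamma$. This is consistent with the decay lemma of \cite{GGWX}, whose rate degenerates as $\gamma\to1$.

\begin{Remark}(Scope)
At fixed $m$ the two bounds on $\Gap_k$ do not match. The exponent $d+1$ is proved sharp only in the mean-field limit. Both theorems use exponential demand, and concern policies that act on current counts, as in \cite{GGWX}. Controllers that store past observations or relay messages are not covered.
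\end{Remark}

Theorem \ref{thm:fixed} is proved in Appendix \ref{C}, and Corollary \ref{cor} in Appendix \ref{D}.

\newpage
\begin{center}{\Large\bf Appendix}\end{center}
\appendix

\section{Proof of Lemma \ref{lem:id}}\label{A}
Since $\pi(\eta)\alpha_e(\eta)=\pi(\eta^e)\alpha_{\bar e}(\eta^e)$, we have $\log w_e=h(\eta^e)-h(\eta)$ for $h=\frac12\log(\nu/\pi)$. Let $\mathcal L_a$ be the generator under $a$. The identity $a\log a-a=\kl(a|w)+a\log w-w$ gives, pointwise,
\begin{equation}\label{point}
-\Rc(\cdot,a)=\frac{H\psi}\psi+\sum_{e\in\dE}\alpha_e\kl(a_e|w_e)+\mathcal L_ah .
\end{equation}
Under $w$, the flux $\nu\alpha_ew_e=\beta_e\psi(\eta)\psi(\eta^e)$ is symmetric, so $\nu$ is invariant. The chain is irreducible, and averaging \eqref{point} gives $J(w)$.

For a general policy, $\nu_t>0$ for $t>0$, and $\frac d{dt}\Ent(\nu_t)=\E_{\nu_t}\mathcal L_a\log(\nu_t/\pi)$. Averaging \eqref{point} with $\nu=\nu_t$ gives \eqref{id}. The remaining claims follow by integrating in time, since $\Ent$ is bounded. \QED

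\section{Proof of Theorem \ref{thm:mf}}\label{B}
Section \ref{B1} identifies the limiting problem; its constants may depend on the graph. Sections \ref{B2} and \ref{B3} bound the limit with constants that do not.

\subsection{The Limiting Problem}\label{B1}
Expanding squares gives
\begin{equation}\label{dir}
\la\psi,H\psi\ra=\sum_{e\in\Ec}\sum_\eta\beta_e\big(\psi(\eta^e)-\psi(\eta)\big)^2+\E_\nu\Big[V-\sum_{e\in\dE}\beta_e\Big].
\end{equation}
Put $z=\eta/m$, $\varsigma(z)=\sqrt{z(1-z)}$ and $\sigma=\rho(1-\rho)$. We have
\[
\beta_e=m\sqrt{z_x(1-z_x+1/m)(z_y+1/m)(1-z_y)} .
\]
Hence $V-\sum_e\beta_e=mF(z)+O(\sqrt m)$, where
\[
F(z)=\sum_x\big[W(z_x)-rz_x(1-z_x)\big]+\sum_{(x,y)\in\Ec}\big[\kappa(z_x+z_y-1)^2+(\varsigma(z_x)-\varsigma(z_y))^2\big].
\]
Near $z\equiv\rho$, the error is a fixed continuous function plus $O(1/m)$. If $\bar z$ is the constant vector with the same mean as $z$, convexity gives $F(z)-F(\bar z)\ge r|z-\bar z|^2$.

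It follows that, for suitable constants $\Gamma_m$, the function $U_m=V-\sum_e\beta_e-\Gamma_m$ satisfies
\begin{equation}\label{U}
c|u|^2-C\le U_m\le C(1+|u|^2),\qquad U_m\to\la u,q(\Delta)u\ra\ \text{ locally uniformly}.
\end{equation}
Here $u$ lies in the space $\R^\Sc_0$ of vectors with sum zero, and
\[
q(\lambda)=\tfrac12W''(\rho)+r+\kappa(2r-\lambda)+\varsigma'(\rho)^2\lambda\ \ge r\quad\text{on }[0,2r].
\]
Define $p(\lambda)=\sqrt{q(\lambda)/(\sigma\lambda)}$, the operator $P=p(\Delta)$ on $\R_0^\Sc$, and $E_\infty=\sigma\,\tr(\Delta P)$.

For the state \eqref{trial}, the terms of \eqref{dir} are Riemann sums of Gaussian integrals. By \eqref{U} and dominated convergence,
\begin{equation}\label{excess}
\la\psi,H\psi\ra-\Gamma_m\to\frac12\sum_{i\ge2}\Big(\sigma\lambda\tilde p+\frac q{\tilde p}\Big)(\lambda_i)
=E_\infty+\frac\sigma2\sum_{i\ge2}\frac{\lambda(\tilde p-p)^2}{\tilde p}(\lambda_i).
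\end{equation}

\begin{Lemma}\label{lem:lim}
Suppose $\Phi(\nu_m,a_m)+E_0-\Gamma_m\le B+o(1)$ along a sequence $m\to\infty$. Then there are square-integrable random variables $u\in\R_0^\Sc$ and $(s_e,b_e)_{e\in\Ec}$ such that, with $s_e^*=-\nabla_ePu$,
\begin{gather}
\E[s_e\la f,u\ra]=-\tfrac12\nabla_ef\qquad\text{for all }f\in\R^\Sc,\label{ibp}\\
E_\infty+\sigma\sum_{e\in\Ec}\E\big[(s_e-s_e^*)^2+\tfrac14(b_e-s_e)^2\big]\le B.\label{sos}
\end{gather}
If the $a_m$ are $k$-hop, then also $\E[b_es_{e'}]=0$ whenever $e=(x,y)$ and $e'$ has no endpoint in $\Nc^k_x$.
\end{Lemma}

\noindent{\it Proof.} Under $\nu_m$, define
\[
s_e=\sqrt m\Big(\frac{\psi(\eta^e)}{\psi(\eta)}-1\Big),\quad
\tilde s_e=2\sqrt m\Big(\sqrt{\frac{\psi(\eta^e)}{\psi(\eta)}}-1\Big),\quad
b_e=2\sqrt m\Big(\sqrt{\frac{\alpha_ea_e}{\beta_e}}-1\Big),
\]
and set them to zero where $\alpha_e=0$. By \eqref{dir} and the lower bound on $\kl$,
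\[
\E U_m+\sum_{e\in\Ec}\E\Big[\frac{\beta_e}m\Big(s_e^2+\frac14(b_e-\tilde s_e)^2\Big)\Big]\le B+o(1).
\]
By \eqref{U}, $u$ is tight. Also $\beta_e/m\to\sigma$ uniformly for bounded $u$. So $(u,s,b)$ is tight and $\tilde s-s\to0$ in probability. Pass to a limit in law. Fatou's lemma gives
\begin{equation}\label{fatou}
\E\la u,q(\Delta)u\ra+\sigma\sum_e\E\big[s_e^2+\tfrac14(b_e-s_e)^2\big]\le B .
\end{equation}

Let $\varphi\in C_c^1(\R_0^\Sc)$, let $\chi$ be bounded and continuous, and let $v=\eta^{e'}-\eta$. Suppose that $\chi\equiv1$, or that the move $e'$ leaves $b_e$ unchanged. For large $m$, the change of variables $\eta\mapsto\eta^{e'}$ gives
\[
\E\big[(2s_{e'}+s_{e'}^2/\sqrt m)\varphi(u)\chi(b_e)\big]=\sqrt m\,\E\big[(\varphi(u-v/\sqrt m)-\varphi(u))\chi(b_e)\big].
\]
On the support of $\varphi$, $s_{e'}$ is bounded in $L^2$. So in the limit $2\E[s_{e'}\varphi\chi]=-\E[\chi\,\partial_v\varphi]$. Removing the truncations gives \eqref{ibp} and the last assertion.

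Finally, \eqref{ibp} gives $2\sigma\sum_e\E[s_es_e^*]=E_\infty$, while $\sigma\sum_e(s_e^*)^2=\la u,q(\Delta)u\ra$. Thus \eqref{fatou} is \eqref{sos}. \QED

By \eqref{excess} with $\tilde p=p$, we have $\limsup(E_0-\Gamma_m)\le E_\infty$. Lemma \ref{lem:lim} applied to $(\psi_0^2,w^0)$ gives the matching lower limit. Hence
\begin{equation}\label{E0}
E_0-\Gamma_m\to E_\infty .
\end{equation}

\subsection{The Upper Bounds}\label{B2}
By Lemma \ref{lem:id}, \eqref{excess} and \eqref{E0}, part (i) follows if we find a polynomial $\tilde p$ of degree less than $k$, positive on $[0,2r]$, with
\begin{equation}\label{poly}
\lambda(\tilde p-p)^2/\tilde p\le Ck^{-1}(1+k^2\lambda)^{-M}\quad\text{on }(0,2r].
\end{equation}
Let $A$ be a large constant. For $k<A$, take $\tilde p=1$. Otherwise put $\epsilon=A/k$. Substitute $\lambda=2r\sin^2(\vartheta/2)$, and write $D=\epsilon+|\vartheta|$ for $|\vartheta|\le\pi$.

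Modify $p$ on $|\vartheta|\le\epsilon$ by interpolating smoothly to the constant $1/\epsilon$. This gives an even periodic function $p_\epsilon\ge c/D$ with $|p_\epsilon^{(j)}|\le C_jD^{-1-j}$ for all $j\ge0$.

Let $\chi$ be an even Schwartz function whose Fourier transform is supported in $(-1,1)$ and equals one near zero. Put $\tilde p=p_\epsilon*k\chi(k\,\cdot)$. This is an even trigonometric polynomial of degree less than $k$, hence a polynomial in $\lambda$ of that degree.

All moments of $\chi$ of positive order vanish. Use Taylor's formula for shifts smaller than $D/2$ and the decay of $\chi$ for larger shifts. This gives
\[
|\tilde p-p_\epsilon|\le C_jD^{-1}(kD)^{-j}\qquad\text{for every }j,
\]
with $C_j$ independent of $A\ge1$. Fix $A$ so large that $\tilde p\ge p_\epsilon/2$. For $|\vartheta|\le\epsilon$, the left side of \eqref{poly} is at most $\lambda\tilde p+\lambda p^2/\tilde p\le C\epsilon$. For $|\vartheta|>\epsilon$, it is at most $C_jk^{-1}(k|\vartheta|)^{1-2j}$. This proves \eqref{poly}.

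On $\mathbb T_L^d$ with $M=d$, the sum in (i) is at most $\sum_{j\in\mathbb Z^d\setminus0}(1+ck^2|j|^2/L^2)^{-d}\le C(L/k)^d$. This gives the upper bound in (ii).

\subsection{The Lower Bound}\label{B3}
Let $\delta=\liminf_m\Gap_k$. By \eqref{static} and \eqref{E0}, Lemma \ref{lem:lim} applies with $k$-hop rules and $B=E_\infty+n\delta$. Index the edge $(x,x+\mathbf e_1)$ by $x$, and write $\|v\|^2=n^{-1}\sum_x\E v_x^2$ for random fields. Then
\[
\|s-s^*\|+\|b-s^*\|\le C\sqrt\delta .
\]
By \eqref{ibp}, $\E[s_x^*s_y]=\frac12\Omega(y-x)$. The kernel $\Omega$ has Fourier symbol
\[
\omega(\xi)=4\sin^2(\xi_1/2)\,p\Big(4\sum_j\sin^2(\xi_j/2)\Big),\qquad\omega(0)=0 .
\]
Note that $0\le\omega(\xi)\le C|\xi|$, and $K\omega(\xi/K)\to\sqrt{q(0)/\sigma}\;\xi_1^2/|\xi|$ as $K\to\infty$.

The function $\xi_1^2/|\xi|$ is not smooth, so its inverse Fourier transform is not compactly supported. Hence there is a real $g_0\in C_c^\infty(\{|z|>1\})$ with $\int\hat g_0(\xi)\,\xi_1^2/|\xi|\,d\xi\ne0$. Put $g(y)=g_0(y/K)$. Poisson summation gives
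\[
K(\Omega*g)(y)=(K/L)^d\sum_{\xi\in(2\pi K/L)\mathbb Z^d}K\omega(\xi/K)\,\hat g_0(\xi)\,e^{i\xi\cdot y/K}.
\]
This is a Riemann sum. So if $K$ and $L/K$ exceed a constant $K_0\ge2$, then $|(\Omega*g)(0)|\ge c/K$ and $\sup|\Omega*g|\le C/K$.

Take $K=2K_0k$. Define $v_x=\sum_yg(y)s_{x+y}$, and define $v^*$ in the same way from $s^*$. Then
\[
\|v\|^2\le\tfrac12\la g,\Omega*g\ra+\|v\|\,\|v-v^*\|\le CK^{d-1}+CK^d\sqrt\delta\,\|v\| .
\]
Locality gives $\E[b_xv_x]=0$. Therefore
\[
\frac cK\le\Big|\frac1n\sum_x\E[(s_x^*-b_x)v_x]\Big|\le C\sqrt\delta\,\big(K^{(d-1)/2}+K^d\sqrt\delta\big).
\]
It follows that $\delta K^{d+1}\ge c$. \QED

\section{Proof of Theorem \ref{thm:fixed}}\label{C}
Section \ref{C1} shows that displacing agents costs energy. Section \ref{C2} extracts the one consequence of locality that we need. Sections \ref{C3} and \ref{C4} turn a small energy per state into information about a single cube. Section \ref{C5} combines these into a contradiction.

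\subsection{Spin Representation and Reflection Positivity}\label{C1}
Extend $H$ by the same formula to $\Hc=\bigotimes_x\mathbb C^{m+1}$, which contains all values of $N$. Let $S^1_x,S^2_x,S^3_x$ be the standard spin-$m/2$ matrices, with $S_x^3=\eta_x-m/2$ and $S^\pm=S^1\pm iS^2$. Then $T_{(x,y)}=S_x^+S_y^-/m$.

Put $Z^j=S^j/\sqrt m$. Then $[Z^1,Z^2]=iZ^3/\sqrt m$ and cyclically, $\|Z^j\|=\sqrt m/2$, and $\sum_j(Z^j)^2=(m+2)/4$. Normalize $W(1/2)=0$, so that $0\le W(\frac12+z)\le Cz^2$. We have
\begin{align}\label{spin}
H+\tfrac12dn(m+2)={}&\sum_{e=(x,y)\in\Ec}\big[(\nabla_eZ^1)^2+(\nabla_eZ^2)^2+\kappa(Z^3_x+Z^3_y)^2\big]\notag\\
&+\sum_x\big[2d(Z_x^3)^2+mW(\tfrac12+Z_x^3/\sqrt m)\big].
\end{align}
For a density matrix $\varrho$, write $\la O\ra_\varrho=\tr(\varrho O)$. The next lemma is the argument of \cite{DLS,KLS}.

\begin{Lemma}\label{lem:rp}
On any rectangular torus with even sides of length at least four, $H\ge E_0$ on all of $\Hc$. For every $\varrho$, each of the sums
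\[
\sum_{e\in\Ec}\la\nabla_eZ^1\ra_\varrho^2,\qquad\sum_{e\in\Ec}\la\nabla_eZ^2\ra_\varrho^2,\qquad\kappa\sum_{(x,y)\in\Ec}\la Z_x^3+Z_y^3\ra_\varrho^2
\]
is at most $\la H\ra_\varrho-E_0$.
\end{Lemma}

\noindent{\it Proof.} Rotate the odd sites by the angle $\pi$ about the first axis. The on-site terms are unchanged. The edge terms become $(\nabla_eZ^1)^2+(Z_x^2+Z_y^2)^2+\kappa(\nabla_eZ^3)^2$. For real fields $f=(f^1,f^3)$, let $H(f)$ be obtained by replacing $Z^j$ with $Z^j-f^j$, $j=1,3$, in the edge terms. Let $E(f)$ be its lowest eigenvalue.

Cut the torus into two halves through edge midpoints, and identify the halves by reflection. Since $Z^1,iZ^2,Z^3$ are real matrices,
\[
H(f)=A\otimes1+1\otimes B-\sum_lC_l\otimes D_l
\]
with all factors real. View a real ground state as a matrix $X$, and put $X_L=(XX^\top)^{1/2}$, $X_R=(X^\top X)^{1/2}$. The singular value decomposition and $2ab\le a^2+b^2$ give
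\[
2\,\tr(X^\top C_lXD_l^\top)\le\tr(X_LC_lX_LC_l^\top)+\tr(X_RD_lX_RD_l^\top).
\]
Using $X_L,X_R$ as trial states, we get $2E(f)\ge E(f_L)+E(f_R)$. Here $f_L,f_R$ are the even extensions of the two halves of $f$.

The function $E$ depends only on $\nabla f$ and tends to infinity with it. Choose a minimizer with the fewest edges on which $\nabla f\ne0$. If there is such an edge, cut through it. Then $f_L$ and $f_R$ are minimizers, and one of them has fewer such edges. Hence $E(f)\ge E(0)$ for all $f$.

For $f=0$, $X_L$ is a ground state with positive trace. So it has a nonzero coefficient on a reflection-symmetric configuration. Mirror sites have opposite parity, so this configuration has $\sum_xS_x^3=0$ before the rotation. As $H$ conserves $\sum_xS_x^3$, we get $E(0)=E_0$.

Now take $f_x^j=\la Z_x^j\ra_\varrho$ in the rotated frame. The inequality $\la H(f)\ra_\varrho\ge E_0$ bounds the first and third sums. The second follows by symmetry about the third axis. \QED

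From now on, fix $\nu>0$ and a $k$-hop rule $a$ with $\Phi(\nu,a)\le\delta n$, where $0<\delta\le1$. Average over translations by setting
\[
\Psi=n^{-1/2}\sum_{z\in\Sc}(\psi\text{ translated by }z)\otimes\mathbf 1_z\ \in\Hc\otimes\mathbb C^n,\qquad\la O\ra=\la\Psi,O\Psi\ra .
\]
On operators of $\Hc$ this state is translation invariant, and $\la H\ra\le E_0+\delta n$.

\subsection{A Local Policy Decorrelates Currents}\label{C2}
\begin{Lemma}\label{lem:cur}
Let $e=(x,y)$. Suppose an operator $O$ on $\Hc$ commutes with $T_e$, with $T_{\bar e}$, and with $\eta_z$ for all $z\in\Nc_x^k\cup\Nc_y^k$. Then
\[
|\la(T_e-T_{\bar e})O\ra|\le C\sqrt\delta\,\|O\|,
\]
where $C$ depends only on $m,d,W,\kappa$.
\end{Lemma}

\noindent{\it Proof. Step 1:} Let $\zeta$ be a configuration on $\Nc_x^k\cup\Nc_y^k$ with $\nu(\zeta)>0$ and $\alpha_e(\zeta)>0$. Write $\psi(\zeta,\cdot)=A\xi$ and $\psi(\zeta^e,\cdot)=A'\xi'$ with unit vectors $\xi,\xi'\ge0$. Put $\theta=\la\xi,\xi'\ra$.

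The operator $O$ is block diagonal in $\zeta$, and its blocks at $\zeta$ and $\zeta^e$ agree. So $\zeta$ contributes
\[
\beta_eAA'\big(\la\xi,O_\zeta\xi'\ra-\la\xi',O_\zeta\xi\ra\big)
\]
to $\la\psi,(T_e-T_{\bar e})O\psi\ra$. Give each pair consisting of a translate of $e$ and such a $\zeta$ the weight $\beta_eAA'/n$. This defines a measure $\mathbf M$ of mass at most $C$. Since $\|\xi-\xi'\|^2=2(1-\theta)$, it suffices to show
\begin{equation}\label{goal}
\int\sqrt{1-\theta}\,d\mathbf M\le C\sqrt\delta .
\end{equation}

{\it Step 2:} Let $v=\sqrt{\xi\xi'}$ pointwise, so $\|v\|^2=\theta$. Given $\zeta$, the action $a_e$ is a constant. Hence
\[
\E_\nu[\alpha_e\kl(a_e|w_e);\zeta]\ge\big\|\sqrt{\alpha_ea_e}\,A\xi-\sqrt{\beta_eAA'}\,v\big\|^2\ge\beta_eAA'\big(\theta-\la v,\xi\ra^2\big).
\]
The same bound holds for $(\bar e,\zeta^e)$ with $\xi'$ in place of $\xi$. The Gram matrix of $\xi,\xi'$ has norm $1+\theta$, so $\la v,\xi\ra^2+\la v,\xi'\ra^2\le(1+\theta)\theta$. Adding the two bounds gives
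\begin{equation}\label{theta}
\int\theta(1-\theta)\,d\mathbf M\le\delta .
\end{equation}

{\it Step 3:} We claim that $\mathbf M(\theta<\tau)\le C(\tau+\delta/\tau)$ for $\tau>0$. Put $g_e=\psi(\eta^e)/\psi(\eta)$, and define $g_e^0$ likewise from $\psi_0$.

Suppose $\theta<\tau$ and $A'\le A$. Then $\E_\nu[g_e|\zeta]=\theta A'/A<\tau$, so $AA'\le A^2\le2\nu(\zeta,\,g_e<2\tau)$. If $A'>A$, use $\bar e$ instead. It therefore suffices to show
\[
\sum_{e\in\dE}\nu(\alpha_e>0,\ g_e<2\tau)\le Cn(\tau+\delta/\tau).
\]
The equation $H\psi_0=E_0\psi_0$ gives
\[
\la\psi,(H-E_0)\psi\ra=\frac12\sum_{e\in\dE}\E_\nu\big[\beta_e(g_e-g_e^0)^2/g_e^0\big].
\]
Since $\beta_e\ge1$ for allowed moves, the events $\{g_e<2\tau,\ g^0_e\ge4\tau\}$ have total probability at most $2\delta n/\tau$. It remains to show that each $\eta$ has at most $Cn\tau$ allowed moves with $g_e^0<4\tau$.

Let $H'$ be $H$ with all moves touching $x$ or $y$ deleted. For $t\le1$, expand $\psi_0=e^{-t(H-E_0)}\psi_0$ at $\eta^e$ as a sum over paths. All terms are nonnegative. Keep the paths whose only move touching $x$ or $y$ is a single $\bar e$. This move changes $V$ by at most $C$, so
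\[
\psi_0(\eta^e)\ge ct\,\big(e^{-t(H'-E_0)}\psi_0\big)(\eta)=ct\,\psi_0(\eta)\,P_e .
\]
Here $P_e$ is the probability that the chain controlled by $w^0$, started at $\eta$, makes no move touching $x$ or $y$ by time $t$. The total jump rate of that chain is $V-E_0\le Cn$. Hence $\sum_e(1-P_e)\le Cnt$, and all but $Cnt$ allowed moves have $g_e^0\ge ct/2$. Taking $t=8\tau/c$ proves the claim, which is trivial if this $t$ exceeds one.

{\it Step 4:} Take $\tau=\sqrt\delta$. On $\{\theta\ge1/2\}$ use \eqref{theta} and the Cauchy--Schwarz inequality. The set $\{\tau\le\theta<1/2\}$ has mass at most $2\delta/\tau$ by \eqref{theta}. Step 3 covers the rest. This proves \eqref{goal}. \QED

\subsection{Local Measurements}\label{C3}
Constants in this subsection do not depend on $m$. Let $40\ell\le L$. An {\it $\ell$-mode} is an operator supported in a cube of side $20\ell$ that has one of the forms
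\begin{align*}
X&=\ell^{(d-1)/2}\sum_xf_xZ_x^j,&&j\in\{1,2\},\quad\textstyle\sum_xf_x=0,\quad|f|\le\ell^{-d},\\
X&=\ell^{-(d-1)/2}\sum_xf_x\,\frac{Z_x^3+Z^3_{x+\mathbf e_1}}2,&&|f|\le1,\quad|\nabla f|\le1/\ell,
\end{align*}
with $f$ real. For translates $X_i$ of an $\ell$-mode in disjoint cubes, and any $\varrho$,
\begin{equation}\label{mode}
\sum_i\la X_i\ra_\varrho^2\le C\ell\,(\la H\ra_\varrho-E_0),\qquad\|[X,[X,H]]\|\le C/\ell .
\end{equation}
The first bound follows from Lemma \ref{lem:rp} and the Cauchy--Schwarz inequality. For the first form one also uses the Poincar\'e inequality on the cube.

For the second bound and the first form, each term of \eqref{spin} has double commutators with the $Z_x^j$ of norm at most $C$. For the $W$ term, write $W$ as a Fourier integral and use $\|[Z^j,[Z^j,e^{isZ^3/\sqrt m}]]\|\le(|s|+s^2)/m$. For the second form,
\begin{equation}\label{phase}
[X,T_e]=\vartheta_eT_e,\qquad\vartheta_{\bar e}=-\vartheta_e,\qquad|\vartheta_e|\le m^{-1/2}\ell^{-(d+1)/2}.
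\end{equation}
At most $C\ell^d$ of the $\vartheta_e$ are nonzero, and $\|T_e\|\le Cm$. This gives \eqref{mode}.

An {\it instrument} on a cube $\Lambda$ is a finite or continuous family of operators $A_z$, supported in $\Lambda$, with $\int A_z^*A_z\,dz=1$. Its {\it cost} is $\mathcal C=\int\la A_z^*HA_z\ra\,dz-\la H\ra$.

\begin{Lemma}\label{lem:meas}
Let $\Lambda$ have side $R\le L/2$. Every instrument on $\Lambda$ has $\mathcal C\ge-C\delta R^d$. If the cube of an $\ell$-mode $X$ lies in $\Lambda$, then
\[
\int\frac{\la A_z^*XA_z\ra^2}{\la A_z^*A_z\ra}\,dz\le C\ell\,(\mathcal C+C\delta R^d).
\]
\end{Lemma}

\noindent{\it Proof.} Apply the instrument in $I\ge cn/R^d$ disjoint, nonadjacent translates of $\Lambda$. No term of $H$ meets two of them. So the mean energy afterwards is $\la H\ra+I\mathcal C$. It is at least $E_0$, which gives the first claim. For the second, apply \eqref{mode} to the state conditioned on all outcomes, and average. By Jensen's inequality, the $i$th term is at least the one obtained by conditioning only on the $i$th outcome. Divide by $I$. \QED

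\begin{Lemma}\label{lem:tail}
If $X$ is an $\ell$-mode and $\delta\ell^{d+1}\le1$, then $\|X\Psi\|\le C$. Moreover, for $b\ge1$,
\[
\|X\mathbf 1_{|X|>b^2}\Psi\|\le C\big(b^{-1}+\sqrt{\delta\ell^{d+1}}\big).
\]
\end{Lemma}

\noindent{\it Proof.} Take $A_z=(2\pi b^2)^{-1/4}\exp(-(X-z)^2/4b^2)$. Then $\int A_zHA_z\,dz$ is the mean of $e^{isX}He^{-isX}$ over a centered Gaussian $s$ of variance $1/(4b^2)$. So $\mathcal C\le C/(\ell b^2)$ by \eqref{mode}.

Regard $X$ as a random variable with its spectral law in $\Psi$. The outcome is $z=X+b\xi$, with $\xi$ an independent standard Gaussian. Lemma \ref{lem:meas} says that
\[
\|\E[X|z]\|_2\le\epsilon_b:=C\big(b^{-1}+\sqrt{\delta\ell^{d+1}}\big).
\]
For $b=1$ we get $\E X^2=\E[Xz]\le\epsilon_1(\E X^2+1)^{1/2}$, so $\E X^2\le C$.

Now let $\chi=\mathbf 1_{|z|>b^2}$. From $\E[z^2\chi]=\E[Xz\chi]+b\,\E[\xi z\chi]$ we get $\|z\chi\|_2\le\epsilon_b+b\|\xi\chi\|_2$. Since $\chi\le\mathbf 1_{|X|>b^2/2}+\mathbf 1_{|\xi|>b/2}$, we have $\|\xi\chi\|_2\le C/b^2$. Finally $\E[X^2\mathbf 1_{|X|>b^2}]\le2\E[z^2\chi]$, because $\xi$ has the sign of $X$ with probability one half. \QED

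The total excess energy $\delta n$ may be huge. The next lemma replaces it by the share of one cube.

\begin{Lemma}\label{lem:Y}
Let $\Lambda$ have side $R\le L/2$. There is a Hermitian $Y$, acting only on $\mathbb C^n$ and the sites outside $\Lambda$, such that $H-Y\ge0$ and $\la H-Y\ra\le C\delta R^d$.
\end{Lemma}

\noindent{\it Proof.} Let $\varrho$ be a density matrix on $\Hc\otimes\mathbb C^n$ with the same partial trace over $\Lambda$ as $\Psi$. Two purifications of one state differ by an isometry. Since $\Psi$ is pure, $\varrho$ is therefore obtained from $\Psi$ by an instrument on $\Lambda$ with the outcome discarded. By Lemma \ref{lem:meas}, $\la H\ra_\varrho\ge\la H\ra-C\delta R^d$.

Minimizing $\la H\ra_\varrho$ over such $\varrho$ is a semidefinite program. Its dual maximizes $\la Y\ra$ over $Y\le H$ of the stated form. The dual is strictly feasible, so the two values agree. Take $Y$ within $\delta$ of optimal. \QED

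\subsection{Two Conjugate Observables}\label{C4}
Suppose \eqref{main} fails for every choice of $c,C$. Then there is a sequence of instances with $L/k\to\infty$ and $\delta k^{d+1}\to0$. Choose a power of two $K$ and an integer $R$ so that
\begin{equation}\label{scales}
K/k\to\infty,\qquad R/K\to\infty,\qquad L/R\to\infty,\qquad\delta R^{d+1}\to0 .
\end{equation}
All limits below are along this sequence.

We first choose $m_0$, using constants independent of $m$. In the product state with $S^1_x=m/2$, the right side of \eqref{spin} has mean at most $Cn$. By Lemma \ref{lem:rp}, its mean in $\Psi$ is then at most $(C+1)n$. Hence $\la(Z_x^3)^2\ra\le C$, and $\sum_{j=1,2}\|Z_x^j\Psi\|^2\ge m/4-C$.

Write $Z_B^j$ for the average of $Z^j_x$ over a cube $B$. By Lemma \ref{lem:tail}, passing from $B=[0,\ell)^d$ to $[0,2\ell)^d$ changes $Z^j_B\Psi$ by at most $C\ell^{-(d-1)/2}$ in norm, for $\ell\le K$ and $j=1,2$. Since $d\ge2$, these errors are summable over dyadic $\ell$. So there is $m_0(d,W,\kappa)$ such that, for $m\ge m_0$ and $B=[0,K)^d$,
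\begin{equation}\label{order}
\|Z_B^1\Psi\|^2+\|Z_B^2\Psi\|^2\ge1 .
\end{equation}
From here on, constants may depend on $m$.

Let $B'=B+10K\mathbf e_1$. Let $G$ be a $K$-mode of the second form, with $f=1$ within distance $3K$ of $B$ and $f=0$ beyond distance $4K$. It is a smoothed count of the surplus of agents near $B$. The edges with $\vartheta_e\ne0$ in \eqref{phase} lie at distance at least $2K$ from $B\cup B'$.

The Hermitian operator
\[
\Theta_0=K^{(d-1)/2}\big(Z_B^1Z_{B'}^2-Z_B^2Z_{B'}^1\big)
\]
transfers agents between $B$ and $B'$. Its bracket equals
\[
Z_B^1(Z^2_{B'}-Z_B^2)-Z_B^2(Z_{B'}^1-Z_B^1)+[Z_B^1,Z_B^2].
\]
Lemma \ref{lem:tail} gives $\|(Z^j_{B'}-Z^j_B)\Psi\|\le CK^{-(d-1)/2}$, and the commutator has norm at most $K^{-d}$. Hence $\|\Theta_0\Psi\|\le C$. Also
\[
[G,\Theta_0]=iQ,\qquad Q=m^{-1/2}\big(Z_B^1Z^1_{B'}+Z_B^2Z^2_{B'}\big),
\]
where $\|Q\|\le C$, and $\la Q\ra\ge m^{-1/2}-o(1)$ by \eqref{order}.

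Duhamel's formula and $\|\Theta_0\Psi\|\le C$ give $\la[G,\sin(\epsilon\Theta_0)]\ra=i\epsilon\la Q\ra+O(\epsilon^2)$. Fix a small $\epsilon>0$ and put $\Theta=\sin(\epsilon\Theta_0)$. Then $\Theta$ is Hermitian and supported in $B\cup B'$, and eventually
\begin{equation}\label{conj}
\|\Theta\|\le1,\qquad|\la[G,\Theta]\ra|\ge c_0>0 .
\end{equation}

\subsection{The Lower Bound}\label{C5}
Let $\Lambda$ be a cube of side $R$ centered at the origin, and take $Y$ from Lemma \ref{lem:Y}. Put
\[
\sH=K(H-Y)\ge0,\qquad\Theta(t)=e^{it\sH}\Theta e^{-it\sH}.
\]
By \eqref{scales}, $\la\sH\ra\to0$.

For a set of sites $D$, let $H_D$ be the sum of the terms of $H$ supported in $D$. The Lieb--Robinson bound \cite{LR,NS} states that, for constants $C,v$ independent of $D$ and $L$,
\[
\|[e^{itH_D}Oe^{-itH_D},O']\|\le C\|O\|\|O'\|\,|\mathrm{supp}\,O'|\,e^{v|t|-\mathrm{dist}(\mathrm{supp}\,O,\,\mathrm{supp}\,O')}.
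\]
For fixed $b\ge1$, let $D\subset\Lambda$ be the $bK$-neighborhood of $B\cup B'$. Put $\Theta^b(t)=e^{itKH_D}\Theta e^{-itKH_D}$. This operator is supported in $D$, so it commutes with $Y$. The bound above and Duhamel's formula give, for $|t|\le b/(2v)$,
\begin{equation}\label{lr}
K\|[H-H_D,\Theta^b(t)]\|+\|\Theta(t)-\Theta^b(t)\|\le C_bK^{d+1}e^{-K/2}.
\end{equation}

{\it Step 1: Approximate stationarity.} Let $t_0=1/(2v)$. Fix a real $\varphi\in C_c^\infty(-t_0,t_0)$ and $0<|s|\le1$. Put
\[
U=e^{isG},\qquad F=\int\varphi(t)\Theta(t)\,dt,\qquad\text{so that}\quad[\sH,F]=i\int\varphi'(t)\Theta(t)\,dt .
\]
Both $U$ and $F$ are uniformly bounded for the norm $\|\cdot\|_\sH=\|(1+\sH)^{1/2}\cdot\|$. For $U$, note that $G$ commutes with $Y$, so \eqref{mode} gives $U^*\sH U+U\sH U^*\le2\sH+C$. Both terms on the left are nonnegative. For $F$, interpolate between the bounds on $F$ and on $(1+\sH)F(1+\sH)^{-1}$. Hence
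\begin{equation}\label{stat}
|\la[\sH,UF]\ra|\le\la\sH\ra^{1/2}\big(\|UF\Psi\|_\sH+\|FU^*\Psi\|_\sH\big)\to0 .
\end{equation}

{\it Step 2: Short times.} By \eqref{phase}, $[\sH,U]=K\sum_{e\in\dE}(e^{is\vartheta_e}-1)T_eU$. For $e=(x,y)$, the diagonal unitary $U_e=Ue^{-is\vartheta_e\eta_x}$ commutes with $T_e$ and $T_{\bar e}$, and $\|U-U_e\|\le C|s\vartheta_e|$. Since $K\sum_e\vartheta_e^2\le C$,
\[
[\sH,U]=isK\sum_{e\in\Ec}\vartheta_e(T_e-T_{\bar e})U_e+O(s^2)\qquad\text{in operator norm}.
\]
By \eqref{lr} with $b=1$, $F$ is exponentially close to an operator supported within distance $K$ of $B\cup B'$. That support misses the $k$-neighborhoods of all edges with $\vartheta_e\ne0$. Lemma \ref{lem:cur} therefore gives
\[
|\la[\sH,U]F\ra|\le CK^{(d+1)/2}\sqrt\delta+Cs^2+o(1)=Cs^2+o(1).
\]
With \eqref{stat}, this yields $|\la U[\sH,F]\ra|\le Cs^2+o(1)$.

Apply this to $\pm s$, and put $G_s=\sin(sG)/s$. We get $|\la G_s[\sH,F]\ra|\le C|s|+o(1)$. By Lemma \ref{lem:tail},
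\begin{equation}\label{ui}
\lim_{s\to0}\ \limsup\|(G-G_s)\Psi\|=0 .
\end{equation}
Therefore
\begin{equation}\label{short}
\int\varphi'(t)\,\la G\Theta(t)\ra\,dt\to0\qquad\text{for every }\varphi\in C_c^\infty(-t_0,t_0).
\end{equation}

{\it Step 3: All times.} Since $\sH\ge0$, the functions $\phi(z)=\la G\Psi,e^{iz\sH}\Theta\Psi\ra$ are holomorphic and uniformly bounded on $\mathrm{Im}\,z\ge0$. For real $t$,
\[
|\phi(t)-\la G\Theta(t)\ra|\le C\|(e^{-it\sH}-1)\Psi\|\le C\sqrt{|t|\la\sH\ra}\to0 .
\]
Moreover
\[
|\phi(z)-\phi(z')|\le2\|(G-G_s)\Psi\|+\sqrt{2|z-z'|}\,\|G_s\Psi\|_\sH ,
\]
and $\|G_s\Psi\|_\sH\le C/|s|$ by Step 1. By \eqref{ui}, the functions $\phi$ are equicontinuous. Pass to a subsequence converging locally uniformly on the closed half-plane.

By \eqref{short}, the limit is constant on $(-t_0,t_0)$. By Schwarz reflection and the identity theorem, it is constant everywhere. Taking imaginary parts, for every fixed $T$,
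\begin{equation}\label{long}
\sup_{0\le t\le T}\big|\la[G,\Theta(t)]\ra-\la[G,\Theta]\ra\big|\to0 .
\end{equation}

{\it Step 4: Contradiction.} Fix $T\ge t_0$, let $b=2vT$, and put $\bar\Theta=T^{-1}\int_0^T\Theta^b(t)\,dt$. It is Hermitian, supported in $\Lambda$, and of norm at most one. Also $iK[H_D,\bar\Theta]=(\Theta^b(T)-\Theta)/T$. By \eqref{conj}, \eqref{lr} and \eqref{long},
\[
|\la[G,\bar\Theta]\ra|\ge c_0-o(1),\qquad K\|[H,\bar\Theta]\|\le2/T+o(1).
\]
Consider the instrument
\[
A_\pm=(1\pm i\bar\Theta)/4,\qquad A_0=\sqrt{(7-\bar\Theta^2)/8}.
\]
Each operator is a fixed power series in $\bar\Theta$ with radius of convergence greater than one. So the cost $\sum_z\la A_z^*[H,A_z]\ra$ is at most $C\|[H,\bar\Theta]\|$. On the other hand,
\[
\la A_+^*GA_+\ra-\la A_-^*GA_-\ra=\tfrac i8\la[G,\bar\Theta]\ra .
\]
Lemma \ref{lem:meas} with $X=G$ now gives $c_0^2\le C/T$ in the limit, with $C$ independent of $T$. This is false for large $T$. Hence \eqref{main} holds, and \eqref{static} gives the lower bound on $\Gap_k$.

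\subsection{The Upper Bound}
For bounded $k$, use \eqref{w} with uniform $\nu$, together with $\|H\|\le Cn$. For large $k$, partition the torus into boxes with even sides between $k/(8d)$ and $k/(2d)$. Let $\psi_B\ge0$ be the half-filled ground state of the box $B$ with periodic boundary conditions, and let $E_B$ be its energy.

The sum of the box Hamiltonians differs from $H$ by at most $Cn/k$ in norm. By Lemma \ref{lem:rp}, $E_0\ge\sum_BE_B-Cn/k$. So $\prod_B\psi_B$ has energy at most $E_0+Cn/k$. For $\epsilon>0$, the state $\psi\propto\prod_B(\psi_B+\epsilon)$ on $\Xc$ gives a $k$-hop policy \eqref{w}. Apply Lemma \ref{lem:id} and let $\epsilon\to0$. \QED

\section{Proof of Corollary \ref{cor}}\label{D}
(i) Let $\epsilon$ be the maximum in the statement. We may assume $\epsilon\le1$. The stationary policy $a_e=\exp(\hat h(\eta^e)-\hat h(\eta))$ is $(2k+1)$-hop, and $\kl(a_e|w_e^0)\le C\epsilon^2w_e^0$. Take $\psi=\psi_0$ in \eqref{point}, and average under the invariant law of $a$. Since $\sum_e\alpha_ew_e^0=V-E_0\le Cn$, we get $-E_0-J(a)\le C\epsilon^2n$. Theorem \ref{thm:fixed} then gives $\epsilon^2\ge ck^{-(d+1)}$.

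(ii) Started from $\psi_0^2$, the policy $w^0$ earns $-E_0$. For a $k$-hop policy, integrate \eqref{id} against $\log(1/\gamma)\gamma^t\,dt$. After an integration by parts, the entropy term contributes at most $mn\log(1/\gamma)$. Now use \eqref{main}. \QED

\end{document}
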